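# A short proof that PAO finds probably approximately optimal strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PAO algorithm of Greiner and Orponen estimates the success probabilities of a set of experiments while performing a satisficing search, and returns a strategy that is optimal for the estimates. Their main theorem says that, in any tree-like decision structure, this strategy is nearly optimal with high probability. The difficulty is that an attempt to perform an experiment can be blocked by earlier outcomes. We give a short, self-contained proof of the theorem. Each blocked attempt is given a fictitious outcome, equal to the threshold against which the estimate is compared. A single Hoeffding bound then covers every experiment, with no need to estimate how often the experiment is reached. The proof applies to the original algorithm with its original constants, and shows that the extra samples prescribed for experiments with preconditions are unnecessary.

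## 1. Introduction

Suppose a technician wants a cheap routine for diagnosing returned laptops. One of her tests, a memory check, can be run only on a machine that boots. To learn how often the check succeeds, she tries it on $m$ machines. If few of them boot, her estimate will be poor. In that case, however, no routine can use the check often, so a poor estimate does little harm.

How large must $m$ be? Let $\rho$ be the probability of booting, $p$ the success probability of the check, and $\hat p$ its estimate. The error that matters is $\rho|\hat p-p|$, and we show that

$$\Pr\big[\rho|\hat p-p|\ge a\big]\le 2\exp(-2ma^2).$$

This is the bound that Hoeffding's inequality would give if every machine booted. To see why, put $\theta=p+a/\rho$. Score a machine $1$ if it passes the check, $0$ if it fails, and $\theta$ if it does not boot. If $\hat p\ge\theta$, then the average of all $m$ scores is at least $\theta$, although each score has mean $\rho p+(1-\rho)\theta=\theta-a$.

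Early work on satisficing search computed optimal strategies from known probabilities [4,12]. Orponen and Greiner [11] bounded the number of trials needed when the probabilities are unknown. Greiner and Orponen then showed how to collect the trials during the search itself [5, Theorem 10], using their observation that rarely reached experiments need only rough estimates. This paper reproves that theorem by means of the scores above.

Section 2 recalls the model. Section 3 describes the algorithm and states two lemmas and the theorem. Section 4 compares the argument with earlier ones, and Appendix A gives the proofs.

## 2. Framework

The definitions in this section are those of [5].

### 2.1. Decision structures

**Definition 1** (*Decision structures*). A *decision structure* $G=\langle W,F,R,c\rangle$ has the following parts.

- $W$ is a set of $n$ *experiments*, each with possible outcomes $+$ and $-$.
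- The relation $F(\sigma,e)$ says that $e$ may follow the sequence $\sigma$ of experiment–outcome pairs. Such a sequence is *legal* if it obeys $F$ at each step and repeats no experiment.
- $R$ classifies each legal sequence as a success, a failure, or undecided. Extending a decided sequence does not change its class.
- $c$ gives each legal sequence a nonnegative *cost*. Extending a sequence does not decrease its cost.

**Definition 2** (*Tree-like structures*). $G$ is *tree-like* if each $e\in W$ has a legal sequence $\mathrm{path}(e)$ such that, for legal $\sigma$, the relation $F(\sigma,e)$ holds exactly when $\mathrm{path}(e)$ is a subsequence of $\sigma$.

### 2.2. Satisficing search strategies

**Definition 3** (*Strategies*). A *strategy* $\Theta$ is a binary decision tree whose internal nodes are labeled by experiments and whose arcs are labeled by outcomes. Each branch spells a legal sequence, and ends exactly when $R$ first becomes decided. In a tree-like structure, $\Theta$ is *direct for $e$* if some branch begins with $\mathrm{path}(e)$ and performs $e$ next.

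A *sample* assigns an outcome to every experiment. The *run* of $\Theta$ on a sample is the branch that these outcomes select. We need two facts about runs.

**(I)** *Whether a strategy performs $e$ depends only on the outcomes of the other experiments.* Indeed, these are the only outcomes it consults before reaching $e$.

**(II)** *In a tree-like structure, if some strategy performs $e$ on a given sample, then so does every strategy that is direct for $e$.* Indeed, a run that performs $e$ contains $\mathrm{path}(e)$, so the sample agrees with $\mathrm{path}(e)$.

### 2.3. Optimal strategies

**Definition 4** (*Expected cost*). For $q\in[0,1]^W$, let $C_q(\Theta)$ be the expected cost of the run of $\Theta$ when each experiment $e$ succeeds independently with probability $q(e)$. An *optimizing function* OSS returns a strategy $\Theta_q=\mathrm{OSS}(G,q)$ that minimizes $C_q$.

Throughout, $p$ denotes the true vector of success probabilities.

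**Definition 5** (*Reach probability and remaining cost*). Let $\rho(e)$ be the maximum, over all strategies, of the probability under $p$ that $e$ is performed. Let

$$D(e)=\max\big\{c(\alpha\cdot\langle e\pm\rangle\cdot\beta)-c(\alpha)\ :\ \alpha\cdot\langle e\pm\rangle\cdot\beta\text{ is legal}\big\},$$

where the dot denotes concatenation and $\max\emptyset=0$.

By (II), a strategy that is direct for $e$ performs $e$ with probability exactly $\rho(e)$.

## 3. The PAO algorithm

### 3.1. The PAO task

The learner is given a tree-like structure $G$, a tolerance $\varepsilon>0$ and a confidence parameter $\delta\in(0,1]$. It works in *rounds*. In each round it names a *target* experiment and runs a direct strategy for that target on a fresh independent sample drawn according to $p$. It sees only the outcomes of the experiments performed. The choice of target may depend in any way on earlier rounds.

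Call a round an *attempt at $e$* if its target is $e$ or its run performs $e$. The attempt is *blocked* if $e$ is not performed. Let $tot(e)$ count the rounds that perform $e$, and let $suc(e)$ count those among them in which $e$ succeeds. Fig. 1 gives the algorithm, which uses an integer *budget* $m(e)\ge0$ for each experiment.

> 1. For each $e\in W$, fix a direct strategy $\Theta_e$.
> 2. While some $e$ has had fewer than $m(e)$ attempts, choose such an $e$ as target and run $\Theta_e$ on a fresh sample.
> 3. For each $e$, set $\hat p(e)=suc(e)/tot(e)$, or $\hat p(e)=1/2$ if $tot(e)=0$.
> 4. Return $\Theta_{pao}=\mathrm{OSS}(G,\hat p)$.

*Fig. 1. The PAO algorithm. Steps 1–3 are the GS subroutine of [5, Fig. 4], which counts the attempts downward from the budget.*

Each round is an attempt at its own target, so there are at most $T=\sum_e m(e)$ rounds. The budgets used in [5] are

$$m(e)=\begin{cases}\left\lceil 2\left(\dfrac{nD(e)}{\varepsilon}\right)^2\ln\dfrac{2n}{\delta}\right\rceil&\text{if }F(\langle\rangle,e),\\[3ex]\left\lceil 2\left(1+\dfrac{\varepsilon}{nD(e)}\right)\left(\dfrac{nD(e)}{\varepsilon}\right)^2\ln\dfrac{4n}{\delta}\right\rceil&\text{otherwise,}\end{cases}\tag{1}$$

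read as $0$ when $D(e)=0$.

### 3.2. Sensitivity to estimation errors

The first lemma bounds the effect of wrong probabilities on the cost of a strategy.

**Lemma 6.** *In any decision structure, every strategy $\Theta$ and every $q\in[0,1]^W$ satisfy*

$$|C_p(\Theta)-C_q(\Theta)|\le\sum_{e\in W}D(e)\,\rho(e)\,|p(e)-q(e)|.$$

### 3.3. Sample complexity of "learning while doing"

The second lemma controls each term of this sum. It is the inequality from Section 1, extended to the adaptive sampling of Fig. 1.

**Lemma 7.** *For any tree-like structure and any budgets, the estimates of Fig. 1 satisfy, for every $e\in W$ and $a>0$,*

$$\Pr\big[\rho(e)\,|\hat p(e)-p(e)|\ge a\big]\le2\exp\big(-2m(e)a^2\big).$$

A union bound now gives the theorem.

**Theorem 8.** *Let $G$ be a tree-like decision structure with $n$ experiments, let $\varepsilon>0$ and $\delta\in(0,1]$, and suppose that*

$$m(e)\ge2\left(\frac{nD(e)}{\varepsilon}\right)^2\ln\frac{2n}{\delta}\qquad\text{for all }e\in W.\tag{2}$$

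*Then $C_p(\Theta_{pao})-C_p(\Theta_p)\le\varepsilon$ with probability at least $1-\delta$.*

Both cases of (1) satisfy (2), so Theorem 8 contains Theorem 10 of [5]. It also shows that the first, smaller formula in (1) suffices for every experiment.

## 4. Conclusion

The model, the algorithm, and the division of the analysis into a sensitivity bound and an estimation bound are due to Greiner and Orponen [5]. We know of no later proof of their theorem, but both halves have relatives in other work.

The main simplification is in the estimation bound. The proof of [5, Lemma 9] separates initial experiments from the others. For the others it builds one confidence bound for $\rho(e)$ and another for $p(e)$, and multiplies them. It then maximizes the product over the number of observations, using first and second derivatives, and solves for the budget. Wang and Chen's analysis of probabilistically triggered arms [14] likewise uses two events, one for having enough observations and one for their accuracy. Lemma 7 needs no bound on the number of observations, and so avoids all of these steps. It also accounts explicitly for adaptive stopping and for trials obtained while aiming at other targets, which the fixed-sample calculation in [5] does not discuss.

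The ingredients of Lemma 7 have precedents. Turning a statement about a ratio into one about a difference is Fieller's device [3]. Stark [13] gives a neutral score to ballots without a valid vote in election audits, as we do to blocked attempts. Multiplying conditional exponential moments is the method of Hoeffding [6] and Azuma [2]. What we add is the observation that, at the threshold $p+a/\rho$, the unknown $\rho$ cancels from the mean score while the scores stay in $[0,1]$.

We claim no novelty for the statement of Lemma 6. It appears within the proof of [5, Lemma 8], which changes one probability at a time and expands the cost over subtrees. It is also akin to the simulation lemma of reinforcement learning [8,10] and to the stability bound of Agarwal et al. [1]. We prove it by a standard coupling argument [9]. Hu and Ghuge [7] and Zhuo and Nagarajan [15] recently obtained stability bounds in Hellinger distance. These give a better dependence on $n$ in online learning, but they rest on a chain rule for that distance and are applied to different algorithms.

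## Appendix A. Proofs

We use Hoeffding's lemma [6]: if $X$ takes values in $[0,1]$ and $\lambda$ is real, then

$$\mathrm E\exp(\lambda X)\le\exp\big(\lambda\,\mathrm EX+\lambda^2/8\big).\tag{A.1}$$

(The function $\psi(\lambda)=\ln\mathrm E\exp(\lambda X)$ has $\psi(0)=0$ and $\psi'(0)=\mathrm EX$. Its second derivative is the variance of a distribution on $[0,1]$, hence at most $1/4$. Taylor's theorem gives (A.1).)

**Lemma 6.** *For every $\Theta$ and $q$, $\ |C_p(\Theta)-C_q(\Theta)|\le\sum_eD(e)\rho(e)|p(e)-q(e)|$.*

**Proof.** Draw independent uniform numbers $U_e\in[0,1]$ and run $\Theta$ twice. In the first run $e$ succeeds when $U_e<p(e)$, and in the second when $U_e<q(e)$. The expected costs are $C_p(\Theta)$ and $C_q(\Theta)$.

Either the runs coincide, or they share a prefix $\alpha$ and then part at some experiment $e$. In the latter case both costs lie in $[c(\alpha),\,c(\alpha)+D(e)]$, so they differ by at most $D(e)$.

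For the runs to part at $e$, the first run must perform $e$, and $U_e$ must lie between $p(e)$ and $q(e)$. These two events are independent by (I), so the runs part at $e$ with probability at most $\rho(e)|p(e)-q(e)|$. Multiply by $D(e)$ and sum over $e$. □

**Lemma 7.** *For every $e$ and $a>0$, $\ \Pr[\rho(e)|\hat p(e)-p(e)|\ge a]\le2\exp(-2m(e)a^2)$.*

**Proof.** Fix $e$ and omit it from the notation. We may assume $\rho>0$. Put $\theta=p+a/\rho$. It suffices to show that $\Pr[\hat p\ge\theta]\le\exp(-2ma^2)$, since the other tail follows by counting failures in place of successes. We may also assume $\theta\le1$, as otherwise the event is empty.

Give each attempt at $e$ the score

$$X=\begin{cases}1&\text{if $e$ is performed and succeeds,}\\0&\text{if $e$ is performed and fails,}\\\theta&\text{if the attempt is blocked.}\end{cases}$$

Condition on the history up to and including the choice of a round's target, and on that round being an attempt at $e$. Let $r$ be the conditional probability that $e$ is performed. Then $r=\rho$ if $e$ is the target, by (II), and $r=1$ otherwise. When performed, $e$ succeeds with probability $p$, by (I). Hence

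$$\mathrm E[X-\theta]=r(p-\theta)=-ra/\rho\le-a.$$

By (A.1) with $\lambda=4a$, the factor $Y=\exp\big(4a(X-\theta)+2a^2\big)$ therefore has conditional mean at most $\exp(-4a^2+2a^2+2a^2)=1$.

Put $Y=1$ for rounds that are not attempts at $e$, and after the algorithm has stopped. Let $Z$ be the product of the factors for rounds $1,\dots,T$. Each factor has mean at most $1$ given the earlier rounds, so $\mathrm EZ\le1$.

The algorithm makes at least $m$ attempts at $e$, and the blocked ones have $X-\theta=0$. Thus

$$Z\ge\exp\big(4a\,(suc-\theta\cdot tot)+2ma^2\big).$$

If $\hat p\ge\theta$, then $suc-\theta\cdot tot\ge0$ (trivially so when $tot=0$), and hence $Z\ge\exp(2ma^2)$. By Markov's inequality this has probability at most $\exp(-2ma^2)$. □

**Theorem 8.** *Under condition (2), $\ C_p(\Theta_{pao})-C_p(\Theta_p)\le\varepsilon$ with probability at least $1-\delta$.*

**Proof.** For each $e$ with $D(e)>0$, apply Lemma 7 with $a=\varepsilon/(2nD(e))$. Condition (2) gives $2m(e)a^2\ge\ln(2n/\delta)$, so

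$$\Pr\Big[D(e)\rho(e)|\hat p(e)-p(e)|\ge\frac{\varepsilon}{2n}\Big]\le\frac\delta n.$$

This also holds when $D(e)=0$. So with probability at least $1-\delta$, the sum in Lemma 6 with $q=\hat p$ is at most $\varepsilon/2$. On that event $C_p$ and $C_{\hat p}$ differ by at most $\varepsilon/2$ on every strategy. Since $\Theta_{pao}$ minimizes $C_{\hat p}$,

$$C_p(\Theta_{pao})\le C_{\hat p}(\Theta_{pao})+\frac\varepsilon2\le C_{\hat p}(\Theta_p)+\frac\varepsilon2\le C_p(\Theta_p)+\varepsilon.\qquad\square$$
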